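# Permanent Decay in Powers of Doubly Stochastic Matrices: A Proof of Foregger's Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

The permanent of a doubly stochastic matrix is the probability that independent random walkers, one started at each state, occupy distinct states after one step. Further steps mix the walkers, yet they can raise this probability. A conjecture of Foregger, recorded in 1978, asserts that for every $n$ some exponent $k>1$ satisfies $\operatorname{per}(A^k)\le\operatorname{per}A$ for all doubly stochastic $A$ of order $n$. It was known in special cases, such as $\operatorname{per}A>1/2$. We prove the conjecture for every $k\ge Cn^4$, with $C$ an absolute constant, and determine the equality cases. The exponent can even be chosen from the permanent alone: if $\operatorname{per}A\ge e^{-\Lambda}$ for a positive integer $\Lambda$, then every $k\ge C\Lambda^4$ works in every order. The proof adapts a half-evidence barrier from abductive learning to the numbers of walkers in the blocks of a partition. No fixed exponent works in all orders, since a valid one must exceed $\Lambda/4$ in terms of the permanent and $(\frac12-o(1))\log n$ in terms of the order.

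## 1 Introduction

How averaging affects the permanent is one of the oldest questions about the set $\Omega_n$ of doubly stochastic matrices of order $n$. Complete averaging gives the minimum value $n!/n^n$ (Egorychev, 1981; Falikman, 1981). Partial averaging is less predictable. If $P$ is the cyclic shift of order four and $B=(I+P)/2$, then $\operatorname{per}B=8/64$, whereas $\operatorname{per}(BB^\top)=9/64$. This example is due to Newman (see Minc, 1978).

Foregger conjectured that enough repetitions of the same matrix remove such anomalies (Minc, 1978, p. 157). Precisely, for each $n$ there should be an integer $k=k(n)>1$ such that
$$\operatorname{per}(A^k)\le\operatorname{per}A\qquad\text{for all }A\in\Omega_n.\tag{1}$$
Chang (1984; 1990) confirmed special cases, including all matrices with $\operatorname{per}A>1/2$. The surveys of Cheon and Wanless (2005) and Zhang (2016) list the problem as open. Appendix A reviews other related work.

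The difficulty is uniformity in $A$. Powers can mix arbitrarily slowly, and one matrix can have many time scales. Moreover, (1) is an equality for every direct sum of uniform blocks. Near those matrices, an estimate that loses a constant factor cannot decide the inequality.

Our approach comes from the analysis of abductive learning by Gao and Jiang (2026). They study the *legal evidence*, which is the probability that independently drawn labels satisfy a constraint. When legal assignments differ in at least two labels, a tie in one label limits the evidence to one half. Above this barrier, the majority labels form a legal assignment. The permanent is the legal evidence of the all-different constraint, and Chang's condition has the same threshold.

To reach small permanents, we apply this idea to a coarser constraint: each block of a partition must receive as many walkers as it has states. Ties between blocks bound the permanent of a high power from above. Majority rounding bounds the permanent of $A$ from below. The two bounds have exactly the same leading term.

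The paper makes three contributions.

- **Foregger's conjecture.** We prove (1) for all $k\ge10^{14}n^4$ and classify equality (Section 3).
- **A certificate independent of the order.** We show that any positive lower bound on $\operatorname{per}A$ determines a valid exponent (Sections 3–4).
- **Limits of uniformity.** For every $k\ge2$, we construct a matrix of order at most $ke^{2k}$ that violates the inequality (Section 5).

## 2 Legal Evidence and Block Counts

All matrices are real. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The symbol $\preceq$ denotes the positive semidefinite order, and $\mathbf 1_b$ is the indicator vector of a set $b$.

### 2.1 Partitions and count variances

For a partition $\Pi$ of $\{1,\dots,n\}$, let $E_\Pi$ be the orthogonal projection that averages over each block. Put
$$\omega_\ell=\frac{\ell!}{\ell^\ell}\ge e^{-\ell},\qquad \omega_\Pi=\prod_{b\in\Pi}\omega_{|b|}=\operatorname{per}E_\Pi .$$
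Call $A$ *block-periodic* if $A=PE_\Pi$ for some $\Pi$ and some permutation matrix $P$ commuting with $E_\Pi$. Then $A^k=P^kE_\Pi$, so all positive powers have permanent $\omega_\Pi$.

Let each row of $M\in\Omega_n$ independently draw a column according to its entries. The number of draws in a set $b$ has mean $|b|$ and variance
$$v(M,b)=|b|-\|M\mathbf 1_b\|^2=\sum_{i\in b,\ j\notin b}(M^\top M)_{ij}.\tag{2}$$
We measure uncertainty between blocks and nonuniformity within blocks by
$$V(M,\Pi)=\sum_{b\in\Pi}\min\{1,v(M,b)\},\qquad \rho(M,\Pi)=\|M-ME_\Pi\|^2 .$$

### 2.2 What remains monotone under multiplication

Every $B\in\Omega_n$ has operator norm one. Hence
$$v(BM,b)\ge v(M,b),\qquad \rho(BM,\Pi)\le\rho(M,\Pi),\qquad \|BM\|\le\|M\|.\tag{3}$$
Orthogonality gives $\|M\|^2=|\Pi|-\sum_b v(M,b)/|b|+\rho(M,\Pi)$. Since $0\le v(M,b)\le|b|$, it follows that
$$|\Pi|-V(M,\Pi)\le\|M\|^2\le|\Pi|+\rho(M,\Pi).\tag{4}$$

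## 3 Which Exponents Lower the Permanent?

The permanent of $A$ determines a valid exponent by itself. Appendix E proves the results of this section.

**Theorem 1 (Evidence certificate).** *Let $\Lambda$ be a positive integer, and let $A\in\Omega_n$ satisfy $\operatorname{per}A\ge e^{-\Lambda}$. For every integer $k\ge10^{14}\Lambda^4$,*
$$\operatorname{per}(A^k)\le\operatorname{per}A,$$
*with equality if and only if $A$ is block-periodic.*

The Egorychev–Falikman bound $\operatorname{per}A\ge\omega_n$ always permits $\Lambda=n$.

**Corollary 1 (Foregger's conjecture).** *Inequality (1) holds for every $n$ and every $k\ge10^{14}n^4$. Equality holds exactly for block-periodic matrices.*

The constant is not optimized. We obtain all large exponents at once by proving a symmetric statement at one exponent.

**Proposition 2 (Symmetric form).** *Under the assumptions of Theorem 1, let $K=3\cdot2^{20}(48\Lambda)^4$ and $M=A^K$. If $A$ is not block-periodic, then*
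$$\operatorname{per}(M^\top M)<\operatorname{per}A,$$
*and consequently $\operatorname{per}(A^KBA^K)<\operatorname{per}A$ for every $B\in\Omega_n$.*

## 4 One Partition, Two Bounds

We compare both sides of Proposition 2 with the same number $\omega_\Pi$. The two estimates are proved in Appendices C and D.

### 4.1 Ties between blocks lower the evidence

**Proposition 3 (Upper bound from ties).** *Let $M\in\Omega_n$. Suppose the blocks of $\Pi$ of size at least two contain at most $m$ indices in total. With $V=V(M,\Pi)$ and $\rho=\rho(M,\Pi)$,*
$$\operatorname{per}(M^\top M)\le\omega_\Pi\exp\Big(15(m+V)\rho-\frac V{12}\Big).$$

When rows are constant on blocks, the permanent equals $\omega_\Pi$ times the legal evidence of the count constraint. A walker with a chance of leaving its block can be viewed as occasionally tied between staying and leaving. Each such tie imposes the half-evidence barrier, and suitably chosen ties in different blocks impose it independently. A Gaussian representation controls the error when rows are only approximately constant on blocks.

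### 4.2 Majority labels capture a block structure

**Proposition 4 (Lower bound from rounding).** *Let $A\in\Omega_n$, $t\ge1$ and $m\ge2$. Suppose all blocks of $\Pi$ have size at most $m$, and*
$$w:=\sum_{b\in\Pi}v(A^t,b)\le\tfrac18 .$$
*With $x=\max\{0,\|A\|^2-|\Pi|\}$,*
$$\operatorname{per}A\ge\omega_\Pi\exp\Big(\frac{x}{2m}-\frac{2mw}{t}\Big).$$

Under this hypothesis, each walker has a majority block at every time up to $t$, and these majority labels satisfy the counts exactly. Some step creates at most $w/t$ of the total variance. The labels before and after that step identify almost doubly stochastic submatrices of $A$ with the block sizes of $\Pi$.

The factor $1/t$ drives the comparison. The lower bound pays for the uncertainty created in one step, while the upper bound benefits from the uncertainty accumulated over many steps. We choose $\Pi$ by cutting the weak connections of $A^t(A^t)^\top$. The remaining connections force the rows of a much higher power to be nearly constant on its blocks.

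## 5 The Limits of a Uniform Exponent

Chang's theorem allows every $k\ge2$ above one half. The exponent must grow as the permanent decreases.

**Theorem 5 (Every fixed exponent fails).** *For every $k\ge2$ there is a doubly stochastic matrix $A$ of order at most $ke^{2k}$ such that*
$$\operatorname{per}(A^k)>\operatorname{per}A\ge e^{-4k}.$$
*Over all orders, the ratio $\operatorname{per}(A^k)/\operatorname{per}A$ is unbounded.*

The construction in Appendix F attaches many cycles of length $k$ to one hub. Every perfect matching of $A$ uses three small entries, whereas $A^k$ has matchings that use only two.

An exponent $k\ge2$ valid for all matrices with permanent at least $e^{-\Lambda}$ must therefore exceed $\Lambda/4$. Adding an identity block changes neither permanent, so an exponent $k\ge2$ valid on $\Omega_n$ must satisfy $ke^{2k}>n$.

## 6 Conclusion

Applying the half-evidence barrier to block counts proves Foregger's conjecture and identifies its equality cases. The optimal threshold is bounded above and below by powers of $\Lambda$, between $\Lambda/4$ and $O(\Lambda^4)$. Our analysis does not determine its exact growth. In terms of the order, a wider gap remains between $(\frac12-o(1))\log n$ and $O(n^4)$. Whether a logarithmic exponent always suffices is a natural next question.

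## Appendix A Related Work

**Permanents of powers and averages.** Besides Chang's results, Melnykova (2012) obtained an exponent depending on $n$ and on a lower bound for the nonzero entries. Corollary 1 removes the dependence on the entries. Lavi (2026a; 2026b) proved the Marcus–Minc and Wang inequalities, which compare $A$ with specific affine combinations of $A$ and the uniform matrix. Those operations contract toward the uniform matrix at a fixed rate, which powers need not do. The tie-point conjecture disproved by Lavi (2026c) is a different problem.

**Evidence barriers.** The bound of one half at a tie and the use of majority rounding come from Gao and Jiang (2026), who apply them to training trajectories. Lemma 4 applies their conditioning argument at many labels simultaneously. Proposition 4 uses rounding along the powers of a matrix. We prove both in full.

**Permanent estimates.** Lemma 1 quantifies a step in Gurvits's uniqueness argument for the van der Waerden minimum (Gurvits, 2008; Laurent and Schrijver, 2010), and we claim no novelty for it. Gurvits and Leake (2026) treat matrices that are only nearly doubly stochastic. Han and Niles-Weed (2024; 2026) bound permanents of positive semidefinite doubly stochastic matrices through their nonleading eigenvalues, with Gaussian representations among their tools. Their setting corresponds to a single block in Proposition 3.

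**Graph partitions.** Lemma 3 combines the removal of sparse cuts, as in Kannan, Vempala and Vetta (2004), with a sorting argument of the kind used by Fiedler (1972).

## Appendix B Proof Roadmap and Common Tools

### B.1 Dependencies and cited results

| Result | Main dependency | Proof |
|---|---|---|
| Proposition 3 | Gaussian moments (Lemma 2), simultaneous ties (Lemma 4) | Appendix C |
| Proposition 4 | Majority rounding, Lemma 1 | Appendix D |
| Proposition 2, Theorem 1 | Propositions 3 and 4, Lemma 3 | Appendix E |
| Theorem 5 | Explicit construction | Appendix F |

We use Birkhoff's theorem that $\Omega_n$ is the convex hull of the permutation matrices, together with three published facts.

**(F1)** For square matrices of the same order, $\operatorname{per}(XY)^2\le\operatorname{per}(XX^\top)\operatorname{per}(Y^\top Y)$. If $0\preceq X\preceq Y$, then $\operatorname{per}X\le\operatorname{per}Y$ (Marcus and Newman, 1962; Minc, 1978).

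**(F2)** If $g$ is a centered, circularly symmetric complex Gaussian vector with covariance $S$, then $\mathbb E\prod_i|g_i|^2=\operatorname{per}S$ (Wick's formula; see Barvinok, 2016).

**(F3)** Call a homogeneous polynomial with nonnegative coefficients *stable* if it has no zero whose coordinates all have positive real part. Differentiating in one variable and then setting that variable to zero gives a stable polynomial or zero. If $q$ is stable of degree $\ell$ in $\ell$ variables, its coefficient of $y_1\cdots y_\ell$ is at least $\omega_\ell\inf_{y>0}q(y)/(y_1\cdots y_\ell)$ (Gurvits, 2008, Fact 4.9 and Corollary 2.5).

Below, $\xi$ is a complex Gaussian vector as in (F2) with covariance $I$.

### B.2 Three auxiliary estimates

**Lemma 1 (Gain over the minimum).** *Every $G\in\Omega_\ell$ satisfies $\|G\|^2\ge1$ and*
$$\operatorname{per}G\ge\omega_\ell\exp\frac{\|G\|^2-1}{2\ell}.$$

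*Proof.* Each column has squared norm at least $1/\ell$, which gives the first claim. For the second, assume $\ell\ge2$ and permute the columns so that the last one, $c$, has the largest norm. Put
$$L_i(y)=\sum_{j<\ell}G_{ij}y_j,\qquad q=\sum_i c_i\prod_{i'\ne i}L_{i'}.$$
This $q$ is the derivative of the stable polynomial $\prod_i(Gy)_i$ in $y_\ell$ at zero. Its coefficient of $y_1\cdots y_{\ell-1}$ is $\operatorname{per}G$. With $0^0=1$, two applications of weighted AM–GM give, for $y>0$,
$$q(y)\ge\prod_iL_i(y)^{1-c_i}\ge\prod_i(1-c_i)^{1-c_i}\prod_{j<\ell}y_j .$$
Thus (F3) yields $\operatorname{per}G\ge\omega_{\ell-1}\prod_i(1-c_i)^{1-c_i}$.

The function $(1-s)\log(1-s)$ has second derivative at least one on $[0,1)$. Expanding at $1/\ell$ gives
$$\sum_i(1-c_i)\log(1-c_i)\ge(\ell-1)\log(1-1/\ell)+\tfrac12\big(\|c\|^2-1/\ell\big).$$
Now use $\omega_{\ell-1}(1-1/\ell)^{\ell-1}=\omega_\ell$ and $\|c\|^2\ge\|G\|^2/\ell$. ∎

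**Lemma 2 (Gaussian moments).** *Let $\Phi=\prod_i(X\xi)_i$, where $X$ is a possibly rectangular matrix with $XX^\top\preceq I$. Let $Y=\xi^*B\xi$, where $B\succeq0$ and $\operatorname{tr}B=1$. For every integer $a\ge1$ and every $u\ge3a$,*
$$\mathbb E\big[|\Phi|^2Y^a\big]\le u^a\big(\mathbb E|\Phi|^2+3e^{-u/3}\big).$$

*Proof.* Absorbing $e^{Y/3}$ into the Gaussian density and applying (F2) gives
$$\mathbb E\big[|\Phi|^2e^{Y/3}\big]=\frac{\operatorname{per}\big(X(I-B/3)^{-1}X^\top\big)}{\det(I-B/3)} .$$
The denominator is at least $2/3$, and $(I-B/3)^{-1}\preceq I+B/2$. By (F1), the numerator is at most $\operatorname{per}(I+C)$, where $C=XBX^\top/2\succeq0$ has trace at most $1/2$. Expand over principal submatrices and use $|C_{ij}|^2\le C_{ii}C_{jj}$:
$$\operatorname{per}(I+C)=\sum_J\operatorname{per}C[J]\le\sum_J|J|!\prod_{i\in J}C_{ii}\le\sum_{j\ge0}(\operatorname{tr}C)^j\le2 .$$
Hence $\mathbb E[|\Phi|^2e^{Y/3}]\le3$. Since $y^ae^{-y/3}$ decreases for $y\ge3a$, we have $y^a\le u^a(1+e^{(y-u)/3})$ for all $y\ge0$. Substitute $y=Y$, multiply by $|\Phi|^2$ and take expectations. ∎

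**Lemma 3 (Cutting weak connections).** *Let $W$ be a symmetric matrix with nonnegative entries, $\mathcal H$ a set of indices, and $\theta>0$. There is a partition of $\mathcal H$ with the following properties.*

1. *The sum of $W_{ij}$ over ordered pairs in different blocks is at most $\theta|\mathcal H|^2$.*
2. *For every block $b$ and every real vector $f$ with mean $\bar f_b$ on $b$,*
$$\theta\sum_{i\in b}(f_i-\bar f_b)^2\le\sum_{\{i,j\}\subseteq b}W_{ij}(f_i-f_j)^2 .$$

*Proof.* Choose a partition minimizing the sum of $W_{ij}-\theta$ over ordered pairs in different blocks. The trivial partition has value zero, which proves the first property. By minimality, any division of a block $b$ into parts of sizes $l$ and $|b|-l$ has crossing weight at least $\theta l(|b|-l)$.

Sort the values of $f$ on $b$, and let $\delta_1,\dots,\delta_{|b|-1}\ge0$ be the consecutive gaps. Each $(f_i-f_j)^2$ is at least the sum of the squared gaps between the two values, and at most $|b|$ times that sum. Therefore
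$$\sum_{\{i,j\}\subseteq b}W_{ij}(f_i-f_j)^2\ge\theta\sum_l l(|b|-l)\delta_l^2\ge\frac{\theta}{|b|}\sum_{\{i,j\}\subseteq b}(f_i-f_j)^2 .$$
The last expression equals $\theta\sum_{i\in b}(f_i-\bar f_b)^2$. ∎

## Appendix C The Evidence Barrier and the Upper Bound

### C.1 Simultaneous ties

**Lemma 4 (Half-evidence barrier for counts).** *Let $p$ be a row-stochastic matrix on a finite label set, with $p_{bb}\ge1/2$ for all $b$. There are $\nu_b$ items of type $b$, and each independently draws a label from row $b$ of $p$. Fix a set $\mathcal A$ of labels, and put $q_b=\sum_{c\notin\mathcal A}p_{bc}$ for $b\in\mathcal A$. Any prescribed vector of label counts has probability at most*
$$\prod_{b\in\mathcal A}\frac{1+(1-2q_b)^{\nu_b}}2 .$$

*Proof.* For $b\in\mathcal A$ we have $q_b\le1/2\le p_{bb}$. An item of type $b$ can therefore be sampled as follows. With probability $2q_b$ it is *tied*, and a fair coin decides between label $b$ and a label outside $\mathcal A$, the latter drawn in proportion to $p_{bc}$. Otherwise it draws from the remaining probability mass.

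For each type $b\in\mathcal A$ that has a tied item, select the first such item. Condition on everything except the coins of the selected items. The count of such a label $b$ now depends only on its own coin, and the two outcomes give different counts. The conditional probability of the prescribed counts is thus at most $2^{-D}$, where $D$ is the number of selected items.

The types have tied items independently, with probabilities $1-(1-2q_b)^{\nu_b}$. Hence $\mathbb E\,2^{-D}$ equals the stated product. ∎

### C.2 Proof of Proposition 3

Write $S=M^\top M$, $E=E_\Pi$ and $g=M^\top\xi$. Let $\bar g_b$ be the mean of $g$ on $b$, and set
$$H_b=\sum_{i\in b}|g_i-\bar g_b|^2,\qquad \rho_b=\mathbb EH_b .$$
Then $\sum_b\rho_b=\rho$. AM–GM gives $\prod_{i\in b}|g_i|^2\le(|\bar g_b|^2+H_b/|b|)^{|b|}$. By (F2) and the binomial theorem,
$$\operatorname{per}S\le\sum_\alpha\ \prod_b\binom{|b|}{\alpha_b}|b|^{-\alpha_b}\cdot\mathbb E\Big[|\Phi_\alpha|^2\prod_bH_b^{\alpha_b}\Big],\tag{5}$$
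where $0\le\alpha_b\le|b|$, $\nu_b=|b|-\alpha_b$ and $\Phi_\alpha=\prod_b\bar g_b^{\,\nu_b}$.

A term vanishes if $\alpha_b>0$ for a block with $\rho_b=0$, and we discard such terms. Singleton blocks have $\rho_b=0$, so all remaining terms satisfy $a:=\sum_b\alpha_b\le m$.

**Reduction to count evidence.** By (F2), $\mathbb E|\Phi_\alpha|^2$ is the permanent of a principal submatrix of $ESE$ with $\nu_b$ indices from each block $b$. Since $ESE\preceq E$, fact (F1) allows us to replace $ESE$ by $(E+ESE)/2$ for an upper bound. On $b\times c$, this matrix has constant entry $p_{bc}/|c|$, where
$$p_{bc}=\frac12\Big(\delta_{bc}+\frac{\mathbf 1_b^\top S\mathbf 1_c}{|b|}\Big).$$
The matrix $p$ is row-stochastic and has $p_{bb}\ge1/2$. Grouping permutations by the block assigned to each row gives
$$\mathbb E|\Phi_\alpha|^2\le\pi_\alpha\,\mathcal E_\alpha,\qquad \pi_\alpha=\prod_b\frac{\nu_b!}{|b|^{\nu_b}} .$$
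Here $\mathcal E_\alpha$ is the probability, in Lemma 4, that each label $b$ is drawn exactly $\nu_b$ times. Since $\nu!/|b|^\nu$ is nonincreasing for $0\le\nu\le|b|$, we also have $\pi_\alpha\ge\omega_\Pi\ge e^{-m}$.

**Choice of ties.** For $\mathcal A\subseteq\Pi$, set $\eta_b=\sum_{c\notin\mathcal A}\mathbf 1_b^\top S\mathbf 1_c$ if $b\in\mathcal A$, and $\eta_b=0$ otherwise. For a uniformly random $\mathcal A$, identity (2) shows that $\eta_b$ lies in $[0,v(M,b)]$ and has mean $v(M,b)/4$. The function $\min\{1,\eta\}$ lies above its chord on this interval. We can therefore fix $\mathcal A$ with
$$\sum_b\min\{1,\eta_b\}\ge V/4 .$$

Put $\kappa_b=(1+e^{-\eta_b})/2$. The function $\log((1+e^{-\eta})/2)$ is convex and decreasing, vanishes at zero, and is below $-1/3$ at one. Thus $\prod_b\kappa_b\le e^{-V/12}$.

In Lemma 4 we have $2q_b=\eta_b/|b|$. The factor for $b$ is at most $\kappa_b$ when $\alpha_b=0$, and is always at most $1\le2\kappa_b$. Consequently,
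$$\mathbb E|\Phi_\alpha|^2\le2^a\pi_\alpha e^{-V/12}.\tag{6}$$

**Variation within blocks.** For $a\ge1$, let
$$Y=\sum_{b:\,\alpha_b>0}\frac{\alpha_b}{a}\,\frac{H_b}{\rho_b}.$$
This is a positive semidefinite form in $\xi$ with mean one. Weighted AM–GM gives $\prod_bH_b^{\alpha_b}\le Y^a\prod_b\rho_b^{\alpha_b}$.

The linear factors of $\Phi_\alpha$ are given by a row submatrix of the contraction $EM^\top$. Lemma 2 therefore applies with $u=3(m+V)$. Since $e^{-u/3}\le\pi_\alpha e^{-V/12}$ and $2^a+3\le5^a$, it combines with (6) to give
$$\mathbb E\Big[|\Phi_\alpha|^2\prod_bH_b^{\alpha_b}\Big]\le\pi_\alpha e^{-V/12}\prod_b(5u\rho_b)^{\alpha_b}.$$
For $a=0$, this is (6) itself. Finally,
$$\pi_\alpha\prod_b\binom{|b|}{\alpha_b}|b|^{-\alpha_b}=\frac{\omega_\Pi}{\prod_b\alpha_b!}.$$
Summing in (5) yields $\operatorname{per}S\le\omega_\Pi e^{-V/12}e^{5u\rho}$, as claimed. ∎

## Appendix D Majority Rounding and the Lower Bound

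We prove Proposition 4. For $0\le s\le t$, define the probability vectors $U_s(i)=((A^s\mathbf 1_b)_i)_{b\in\Pi}$ and put
$$w_s=\sum_i\big(1-\|U_s(i)\|^2\big)=\sum_bv(A^s,b).$$
Because $U_{s+1}(i)=\sum_jA_{ij}U_s(j)$ and $A$ is doubly stochastic,
$$w_{s+1}-w_s=\sum_{i,j}A_{ij}\,\|U_s(j)-U_{s+1}(i)\|^2 .\tag{7}$$
In particular, $0=w_0\le w_s\le w_t=w\le1/8$.

**The majority labels are legal.** The largest coordinate of a probability vector is at least its squared norm. Hence
$$\sum_i\big(1-\max_bU_s(i)_b\big)\le\tfrac18 .$$
Each $U_s(i)$ thus has a unique majority label $z_s(i)$, of probability at least $7/8$. The number of indices with $z_s(i)=b$ differs from $\sum_iU_s(i)_b=|b|$ by at most $1/8$. Both numbers are integers, so they are equal.

**One step nearly respects the labels.** Choose $s<t$ with $w_{s+1}-w_s\le w/t$. Define
$$I_b=\{i:z_{s+1}(i)=b\},\qquad J_b=\{j:z_s(j)=b\},$$
so that $|I_b|=|J_b|=|b|$. If $z_{s+1}(i)\ne z_s(j)$, the two vectors in (7) differ by at least $3/4$ in two coordinates. Their squared distance then exceeds one. Therefore
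$$\lambda:=\sum_b\ \sum_{i\in I_b,\ j\notin J_b}A_{ij}\le\frac wt\le\frac18 .$$

**Extracting doubly stochastic blocks.** By Birkhoff's theorem, there is a random permutation $\sigma$ with $\Pr(\sigma(i)=j)=A_{ij}$. Put $\beta_b=\Pr(\sigma(I_b)\ne J_b)$. A union bound gives $\sum_b\beta_b\le\lambda$.

Let $G_b$ be the expected permutation matrix on $I_b\times J_b$, conditional on $\sigma(I_b)=J_b$. It is doubly stochastic, and $A[I_b,J_b]\ge(1-\beta_b)G_b$ entrywise. Let $G\in\Omega_n$ consist of these blocks, with zeros elsewhere. Lemma 1 and $\log(1-\beta_b)\ge-\frac87\beta_b$ give
$$\operatorname{per}A\ge\prod_b(1-\beta_b)^{|b|}\operatorname{per}G_b\ge\omega_\Pi\exp\Big(\frac{\|G\|^2-|\Pi|}{2m}-\frac87m\lambda\Big).$$

The entries of $A$ and $G$ lie in $[0,1]$ and have the same total. Thus
$$\|A\|^2-\|G\|^2\le2\sum_{i,j}(A_{ij}-G_{ij})_+=2\sum_{i,j}(G_{ij}-A_{ij})_+\le2\sum_b\beta_b|b|\le2m\lambda .$$
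Together with $\|G\|^2\ge|\Pi|$, this implies $\|G\|^2-|\Pi|\ge x-2m\lambda$. The exponent above is therefore at least $x/(2m)-(1+\frac87m)\lambda$. For $m\ge2$, this is at least $x/(2m)-2mw/t$. ∎

## Appendix E Proof of the Power Inequality

### E.1 Proof of Proposition 2

Set
$$m=48\Lambda,\qquad t=96m,\qquad N=2^{14}m^3,$$
so that $K=2Nt$. Suppose $M=A^K$ satisfies
$$\operatorname{per}(M^\top M)\ge\operatorname{per}A.\tag{8}$$
We show that $A$ is block-periodic.

The matrix $W=A^t(A^t)^\top$ is positive semidefinite and doubly stochastic. Define
$$Q(f)=f^\top(I-W)f=\sum_{i<j}W_{ij}(f_i-f_j)^2,$$
so that $0\le Q(f)\le\|f\|^2$. Let $r(s)=\|A^s\|^2$, which is nonincreasing by (3), and let $d(s)=r(s)-r(s+t)$. Then $d(s)$ is the sum of $Q$ over the rows of $A^s$. With $R_s=(A^s)^\top A^s$, this reads
$$d(s)=\operatorname{tr}\big((I-W)R_s\big)=\sum_{i<j}W_{ij}\big[(R_s)_{ii}+(R_s)_{jj}-2(R_s)_{ij}\big].\tag{9}$$

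By telescoping, choose $s_1\in\{1,1+t,\dots,1+(N-1)t\}$ and then $s_2\in\{s_1,s_1+t,\dots,s_1+(N-1)t\}$ such that
$$d(s_1)\le\frac{r(1)-r(K)}N,\qquad d(s_2)\le\frac{r(s_1)-r(K)}N .\tag{10}$$
All times involved are at most $1+(2N-1)t\le K$.

**Few indices are unsettled.** Apply Proposition 3 to the partition into singletons. In that case $\omega_\Pi=1$, $\rho=0$ and $V=n-r(K)$. From (8) and $\operatorname{per}A\ge e^{-\Lambda}$ we obtain
$$\sum_jv(M,\{j\})=n-r(K)\le12\Lambda=m/4.\tag{11}$$
Hence $\mathcal H=\{j:v(M,\{j\})>1/4\}$ has at most $m$ elements.

If $j\notin\mathcal H$, then (3) gives $(R_{s_1})_{jj}\ge3/4$. Since $R_{s_1}$ is doubly stochastic, $(R_{s_1})_{ij}\le1/4$ for $i\ne j$. At $s=s_1$, the bracket in (9) is therefore at least $1/4$ for every pair not contained in $\mathcal H$. The ordered pairs of distinct indices with at least one member outside $\mathcal H$ thus have total $W$-weight at most
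$$8d(s_1)\le\frac{2m}{N}\le\frac1{16}.$$

**The partition.** Partition $\mathcal H$ by Lemma 3 with $\theta=1/(16m^2)$, and make every other index a singleton. Call the result $\Pi$. Combining the first part of that lemma with the preceding bound and (2) gives
$$w:=\sum_bQ(\mathbf 1_b)=\sum_bv\big((A^\top)^t,b\big)\le\tfrac18.\tag{12}$$
The second part, summed over the blocks and over the rows of $A^s$, gives
$$\rho(A^s,\Pi)\le16m^2d(s)\qquad\text{for all }s.\tag{13}$$

Put
$$V=V(M,\Pi),\qquad x=\max\{0,r(1)-|\Pi|\},\qquad Z=\frac xm+V .$$
By (2), $V$ is at most the sum of the off-diagonal entries of $M^\top M$. Hence (11) gives $V\le m/4$.

**The rows become nearly constant on blocks.** By (4), $r(K)\ge|\Pi|-V$, so $d(s_1)\le(x+V)/N$. Then (13) yields $\rho(A^{s_1},\Pi)\le(x+V)/m$. Applying (4) again,
$$r(s_1)-r(K)\le\rho(A^{s_1},\Pi)+V\le2Z .$$
Write $d=d(s_2)$. From (10), (13) and (3),
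$$d\le\frac{2Z}{N},\qquad \rho(M,\Pi)\le16m^2d .\tag{14}$$

**Comparing the two directions of time.** The variance $w$ concerns powers of $A^\top$, whereas $V$ concerns powers of $A$. To relate them, let $R=R_{s_2}$, so that $0\preceq R\preceq I$. For each block,
$$\|(I-R)\mathbf 1_b\|^2\le\mathbf 1_b^\top(I-R)\mathbf 1_b=v(A^{s_2},b)\le v(M,b).$$
Splitting $\mathbf 1_b=R\mathbf 1_b+(I-R)\mathbf 1_b$ gives $Q(\mathbf 1_b)\le2Q(R\mathbf 1_b)+2v(M,b)$. Since $Q(\mathbf 1_b)\le1/8$, we may replace $v(M,b)$ here by $\min\{1,v(M,b)\}$.

Moreover, $\sum_b\mathbf 1_b\mathbf 1_b^\top\preceq mI$ and $R^2\preceq R$. Hence
$$\sum_bQ(R\mathbf 1_b)\le m\operatorname{tr}\big((I-W)R^2\big)\le md .$$
It follows that
$$w\le2md+2V.\tag{15}$$

**Combining the bounds.** By (12), Proposition 4 applies to $A^\top$. Using $2m/t=1/48$ and (15), we get
$$\log\operatorname{per}A\ge\log\omega_\Pi+\frac x{2m}-\frac V{24}-\frac{md}{24}.$$
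Proposition 3, with $V\le m/4$ and (14), gives
$$\log\operatorname{per}(M^\top M)\le\log\omega_\Pi+300m^3d-\frac V{12}.$$
Subtracting and using (8),
$$0\ge\frac x{2m}+\frac V{24}-301m^3d\ge\Big(\frac1{24}-\frac{602}{2^{14}}\Big)Z .$$
The coefficient is positive, so $Z=0$. Thus $x=V=0$, and (14)–(15) give $w=0$.

**The equality structure.** Since $V=w=0$, monotonicity (3) gives
$$\|A\mathbf 1_b\|=\|A^\top\mathbf 1_b\|=\|\mathbf 1_b\|\qquad(b\in\Pi).$$
The positive semidefinite contractions $A^\top A$ and $AA^\top$ therefore fix the range of $E_\Pi$. Their traces are at most $|\Pi|$ because $x=0$. Hence both equal $E_\Pi$, and so $A=AE_\Pi=E_\Pi A$.

The vector $A\mathbf 1_b$ has entries in $[0,1]$, and its sum and squared norm both equal $|b|$. It is thus an indicator vector. It is constant on blocks because $A=E_\Pi A$. These $|\Pi|$ nonzero indicators sum to the all-ones vector, so each is the indicator of a single block. Consequently $A$ permutes the block indicators and preserves block sizes. Together with $A=AE_\Pi$, this shows that $A$ is block-periodic, which proves the first assertion.

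If $A$ is not block-periodic, neither is $A^\top$. The first assertion applied to $A^\top$ gives $\operatorname{per}(MM^\top)<\operatorname{per}A$. For $B\in\Omega_n$, we have $(BM)^\top BM\preceq M^\top M$. Hence (F1) yields
$$\operatorname{per}(MBM)^2\le\operatorname{per}(MM^\top)\operatorname{per}(M^\top M)<(\operatorname{per}A)^2 .\qquad∎$$

### E.2 Proof of Theorem 1

Block-periodic matrices give equality, as noted in Section 2.1. For any other $A$, we have $2K=6\cdot2^{20}\cdot48^4\Lambda^4<10^{14}\Lambda^4\le k$. Apply Proposition 2 with $B=A^{k-2K}$. ∎

## Appendix F Counterexamples for Every Fixed Exponent

We prove Theorem 5. Fix integers $k,L\ge2$ and put $\varepsilon=1/L$. The states are a hub $*$ and the pairs $(i,s)$ with $i\in\mathbb Z/k\mathbb Z$ and $1\le s\le L$. For each $s$, the nonzero entries of $A$ are
$$\begin{aligned}
A_{*,(1,s)}&=\varepsilon,\\
A_{(0,s),(1,s)}&=1-\varepsilon, &\qquad A_{(0,s),(0,s)}&=\varepsilon,\\
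A_{(-1,s),(0,s)}&=1-\varepsilon, &\qquad A_{(-1,s),*}&=\varepsilon,\\
A_{(i,s),(i+1,s)}&=1\quad(i\ne0,-1).
\end{aligned}$$
Every row and column sums to one, and the order is $kL+1$.

**The permanent of $A$.** A contributing permutation sends $*$ to some $(1,s)$. It must then fix $(0,s)$ and send $(-1,s)$ to $*$. Every other state is forced to advance along its cycle. Therefore
$$\operatorname{per}A=L\varepsilon^3(1-\varepsilon)^{2(L-1)} .$$

**The permanent of $A^k$.** One lap of a cycle shows that each diagonal entry of $A^k$ outside the hub is at least $(1-\varepsilon)^2$. The two paths
$$*\to(1,s)\to\cdots\to(0,s),\qquad (0,s)\to\cdots\to(-1,s)\to *$$
each have $k$ steps and weight $\varepsilon(1-\varepsilon)$. The $L$ transpositions of $*$ with a state $(0,s)$ thus give
$$\operatorname{per}(A^k)\ge L\varepsilon^2(1-\varepsilon)^{2kL}.$$

**Comparison.** Using $(1-\varepsilon)^{L-1}\ge e^{-1}$ and Bernoulli's inequality,
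$$\frac{\operatorname{per}(A^k)}{\operatorname{per}A}\ge L(1-\varepsilon)^{2(k-1)(L-1)+2k}\ge e^{-2(k-1)}(L-2k).$$
This tends to infinity with $L$.

For the explicit example, take $L=\lfloor e^{2k-1}\rfloor$. Since $(e-1)e^{2k-2}>2k+1$ for $k\ge2$, we have $L-2k>e^{2k-2}$, so the ratio exceeds one. The order is at most $ke^{2k}$, and $\operatorname{per}A\ge e^{-2}L^{-2}\ge e^{-4k}$. ∎
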